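# Testing a Counterfactual Independence: Universality, and Undecidability with Partly Specified Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Ancestral multi-world networks certify conditional independences among counterfactuals that follow from a causal diagram. Analysts often assume further ones. We ask whether one can tell, from the diagram and the assumed independence, if any experimental data could contradict it. We first show that, on a suitably enlarged diagram, a single independence can impose any integer polynomial equation among probabilities of binary counterfactuals and auxiliary unknowns in $[0,1]$. Its conditioning set contains counterfactuals from many worlds. As a consequence, deciding testability is hard for the class $\exists\forall\mathbb R$ when all variables are binary. We then show that testability is undecidable when some variables are binary and the others have finite domains of unspecified size. This holds without hidden confounding, with at most two parents per variable, and with only 27 domains unspecified.

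## 1. Introduction

Many causal analyses rest on an independence between things that cannot be observed together. One may assume that a patient's responses with and without a drug are independent given her history, or that a mediator under one treatment is independent of an outcome under another (Pearl, 2001). A standing objection is that no experiment can check such cross-world assumptions (Dawid, 2000; Robins & Richardson, 2010; Andrews & Didelez, 2021).

Whether the objection applies depends on the diagram. In $X\to Y$, any experimental data are compatible with $Y_{x=0}\perp\!\!\!\perp Y_{x=1}$. In $X\to Z\to Y$, the data may show that $Z$ is constant and $Y$ is not. The two counterfactuals are then equal and nonconstant, and the same assumption is refuted.

Correa & Bareinboim (2025) introduced the *ancestral multi-world network* (AMWN) to evaluate statements $\mathbf A_*\perp\!\!\!\perp\mathbf B_*\mid\mathbf C_*$ in which all three sets may span several worlds. If d-separation holds in the AMWN, the statement is true in every model of the diagram. Both statements above are d-connected there, yet only one can be refuted. This raises a question about the statements that the AMWN does not certify: *is there a criterion, graphical or otherwise, for which of them are testable?*

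In the first part of this paper, we determine how much one such statement can say about the data. We prove a universality theorem in the spirit of Mnëv (1988): on an enlarged diagram, it can impose an arbitrary integer polynomial equation with auxiliary unknowns in $[0,1]$. Earlier work determines which counterfactual probabilities can be computed from experiments (Shpitser & Pearl, 2007), and when assumptions on counterfactual maps become testable through covariate heterogeneity (Braun et al., 2026). An independence can be refutable even though the joint distribution it concerns is not identifiable, so identification results do not settle our question.

In the second part, we show that no algorithm decides testability when some domains are binary and others are unspecified. The closest results are the undecidability of implication between conditional independences (Kühne & Yashfe, 2022; Li, 2023), and of network coding with some fixed alphabets (Li, 2021). Those problems concern distributions that satisfy a list of constraints exactly. Here there is one statement, and the data refuting it form an open set, so a reduction must tolerate errors. We borrow from Hatami & Norin (2011) the idea of obtaining integers from the extremal cases of a density inequality and then applying Hilbert's tenth problem. Their densities sample one graph repeatedly. In our construction, quantification over cross-world couplings takes the place of repeated sampling.

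Our contributions are the following. All concern diagrams without hidden confounding.

1. **Universality:** a polynomial-time translation of a polynomial constraint on probabilities of binary counterfactuals into one independence on an enlarged diagram (Theorem 2.3).
2. **Binary domains:** testability is decidable but $\exists\forall\mathbb R$-hard when every variable is binary (Theorem 3.1). For comparison, satisfiability of polynomial constraints on counterfactual probabilities is $\exists\mathbb R$-complete (Mossé et al., 2024).
3. **Partly specified domains:** testability is undecidable when 27 variables have unspecified finite domains and the rest are binary (Theorem 3.3).

The proofs are in the appendix.

**Definitions and Background.** A *diagram* $\mathcal G$ is a directed acyclic graph with no bidirected edges. Each variable is declared either *binary*, with domain $\{0,1\}$, or *unsized*, in which case its domain may be any finite set containing $0$ and $1$.

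Once the domains are chosen, a structural causal model on $\mathcal G$ amounts to mutually independent random response functions $f_V:\mathrm{Val}(\mathbf{Pa}_V)\to\mathrm{Val}(V)$ (Balke & Pearl, 1994). We call $f_V(\pi)$ an *entry*. The counterfactual $V_{\mathbf t}$ is obtained by evaluating these functions with the variables in $\mathbf T$ held at $\mathbf t$. In particular, $f_V(\pi)=V_\pi$. All our subscripts are constants in $\{0,1\}$, so no counterfactual is nested.

The *kernels* of a model are the probabilities $\theta_V(v\mid\pi)=P(f_V(\pi)=v)$. They determine all observational and interventional distributions and are determined by them. Let $\mathfrak M(\theta)$ be the set of all models with kernels $\theta$. Its members differ only in how the entries of each response function are coupled.

A *statement* is one conditional independence $\sigma=(\mathbf A_*\perp\!\!\!\perp\mathbf B_*\mid\mathbf C_*)$. When the first two sets are single binary variables, it says that the $2\times2$ matrix $P(A=a,B=b,\mathbf C_*=\mathbf c)$ is singular for every $\mathbf c$.

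**Definition 1.1** (Testability). Kernels $\theta$ *refute* $\sigma$ if $\sigma$ fails in every model of $\mathfrak M(\theta)$. The statement is *testable* in $\mathcal G$ if some kernels, for some admissible domains, refute it.

We will use deterministic kernels for convenience, but testability does not depend on them.

**Lemma 1.2** (Robustness). *For fixed domains, the kernels refuting $\sigma$ form a relatively open set. Hence a testable statement is refuted by strictly positive kernels, which are determined by the observational distribution alone.*

## 2. The Empirical Content of One Independence

A natural first guess is that a statement is untestable exactly when it always holds under independent entries, as in the independent canonical model of Beckers (2025). Conditioning defeats this guess.

*Example 1.* Let $X\to Y$ be binary, and put $p_{ab}=P(Y_0=a,Y_1=b)$. For either $y$, the matrix $P(Y_0=a,Y_1=b,Y=y)$ has determinant
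$$-P(X=0)P(X=1)\,p_{01}p_{10}.$$
A monotone coupling makes $p_{01}p_{10}=0$, so $Y_0\perp\!\!\!\perp Y_1\mid Y$ is untestable. The statement $Y_0\perp\!\!\!\perp Y_1$ is also untestable. Yet no model with positive kernels satisfies both. ∎

A statement can therefore demand that the coupling solve an equation. We next show how to prescribe the equation.

A *literal* is an event $V_{\mathbf t}=v$ with $V$ binary and $V\notin\mathbf T$. A *cell* is a conjunction of literals, possibly empty and possibly from different worlds. An *extension* of a diagram adds binary variables with at most two parents each, and adds no arrow into an old variable. Extending a model leaves its old counterfactuals unchanged.

### 2.1. Determinant Constraints

A *determinant system* is a list of equations
$$P(E^i_{00})\,P(E^i_{11})=P(E^i_{01})\,P(E^i_{10}),\qquad i=1,\dots,r,\tag{1}$$
where the $E^i_{ab}$ are cells.

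To see how one independence can express (1), draw an index $S$ and two fair bits $T,T'$, and condition on the event $E^S_{TT'}$. Given $S=i$, the bits are independent exactly when the $i$th equation holds. The event can be computed by logic gates placed in the diagram, as in Cooper (1990).

Two obstacles remain. First, a diagram does not specify what its gates compute. Their truth tables consist of counterfactuals, however, so we can condition on them. Second, a statement must hold for every value of its conditioning set, including wrong tables and outputs. Consistency lets us neutralize these values. If $L$ has the single binary parent $Z$ and we condition on $Z$ and $L_{z=0}$, then $L$ is known whenever $Z=0$. A path through $L$ acts as a valve that can transmit dependence only when $Z=1$.

**Lemma 2.1** (Determinants). *Given a determinant system on $\mathcal G_1$, one can construct in polynomial time an extension $\mathcal G$, a statement $\sigma$ between two binary variables, and kernels for the new variables such that:*

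*(a) every model on $\mathcal G$ that satisfies the system satisfies $\sigma$;*

*(b) every model with the specified new kernels that satisfies $\sigma$ satisfies the system.*

### 2.2. Real Unknowns

Couplings can store real numbers. Let $Y_0,Y_1$ be two entries of a binary variable. Let $\ell$ be the least probable of their four literals, and let $m$ be the event that the other entry equals $1$. For every $\tau\in[0,1]$, some coupling has $P(\ell\wedge m)=\tau P(\ell)$. Which literal is least probable depends on the data, so we let further couplings select it.

A *monomial* in unknowns $\tau_1,\dots,\tau_k$ is a product containing at most one factor $\tau_j$ or $1-\tau_j$ for each $j$, and at most one factor $P(E)$ with $E$ a cell. A *monomial system* is a list of equations between monomials, each equation involving at most four unknowns. A model *solves* the system if it holds for some $\tau\in[0,1]^k$.

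**Lemma 2.2** (Unknowns). *Given a monomial system on $\mathcal G_0$, one can construct in polynomial time an extension $\mathcal G_1$ and a determinant system $\Delta$ such that:*

*(a) for any choice of new kernels, a model on $\mathcal G_0$ that solves the monomial system extends to a model with those kernels satisfying $\Delta$;*

*(b) a model satisfying $\Delta$ in which every new entry is a fair bit solves the monomial system.*

### 2.3. Universality

Products and complements suffice to compute averages, and hence polynomials. For running times, a polynomial is a list of terms with coefficients in binary and exponents in unary.

**Theorem 2.3** (Universality). *Let $E_1,\dots,E_n$ be cells on a diagram $\mathcal G_0$, let $F$ be an integer polynomial, and consider the condition*
$$\exists\,\tau\in[0,1]^k:\quad F\big(P(E_1),\dots,P(E_n),\tau\big)=0.\tag{2}$$
*One can construct in polynomial time an extension $\mathcal G$, a statement $\sigma$ between two binary variables, and kernels $\theta^\star$ for the new variables with the following properties. For all admissible domains and kernels $\theta_0$ on $\mathcal G_0$:*

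*(a) if some model in $\mathfrak M(\theta_0)$ satisfies (2), then no kernels extending $\theta_0$ refute $\sigma$;*

*(b) otherwise, $(\theta_0,\theta^\star)$ refutes $\sigma$.*

*Every counterfactual in $\sigma$ is binary. Its subscript either occurs in some $E_i$ or involves at most two variables.*

For fixed domains, the kernels compatible with a statement form a closed semialgebraic set. Slices of these sets can have essentially any such shape.

**Corollary 2.4** (Testable implications). *Let $K\subseteq[0,1]^n$ be defined by finitely many non-strict integer polynomial inequalities, joined by "and" and "or". There are a binary diagram with roots $X_1,\dots,X_n$, fixed kernels for all its other variables, and a statement that is refuted exactly when $(P(X_i=1))_{i\le n}\notin K$.*

## 3. Deciding Testability

### 3.1. Binary Domains

The class $\exists\forall\mathbb R$ consists of the problems reducible in polynomial time to the truth of a sentence $\exists x\,\forall y\,\varphi(x,y)$ over the real numbers, with $\varphi$ quantifier-free. It contains $\exists\mathbb R$ and $\Sigma_2^p$.

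**Theorem 3.1** (Hardness). *When every variable is binary, testability is decidable and $\exists\forall\mathbb R$-hard. Hardness holds with at most two parents per variable and at most two variables per subscript.*

A d-connecting path is a short certificate that anyone can check. Theorem 3.1 implies that neither testability nor untestability always has such a certificate, unless $\mathrm{NP}=\mathrm{coNP}$.

### 3.2. Partly Specified Domains

Unsized variables let us pass from real numbers to integers.

*Example 2.* Let $H_1,H_2,H_3$ be independent and uniform on $n$ values. For each pair, let a binary variable indicate whether the two are equal. Each indicator equals $1$ with probability $\rho=1/n$, even after conditioning on either of its parents. All three equal $1$ with probability $\rho^2$. ∎

These properties force $1/\rho$ to be an integer, and they do so stably.

**Lemma 3.2** (Integrality). *Let $H_1,H_2,H_3$ be independent finite random variables, and let $0<\rho\le1$ and $\delta\ge0$. Let $g_1(H_2,H_3)$, $g_2(H_3,H_1)$ and $g_3(H_1,H_2)$ take values in $[0,1]$. Suppose that*
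$$\mathbb E\big|\mathbb E[g_l\mid H_j]-\rho\big|\le\delta\quad(l\ne j),\qquad \mathbb E[g_1g_2g_3]\ge\rho^2-\delta .$$
*Then $|1/\rho-n|\le49\delta/\rho^3$ for some integer $n\ge0$.*

The first hypothesis concerns all values of $H_j$, however many there are. It is not a condition on the joint law of the three indicators, which can always be reproduced with parents of bounded size (Rosset et al., 2018).

A second world enforces it. Give $H_j$ a treatment $X$ as its parent. Evaluate the indicators under $X=0$, and a binary child $W$ of $H_j$ under $X=1$. If both $W$ and an indicator depend on $H_j$, some coupling of the two versions of $H_j$ makes them correlated. Since refutation quantifies over every coupling, a bound on one covariance controls the whole conditional expectation.

**Theorem 3.3** (Undecidability). *For diagrams with binary and unsized variables, testability of a single statement is undecidable. It is many-one complete for the recursively enumerable sets. This holds even if:*

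- *there are 27 unsized variables;*
- *every variable has at most two parents;*
- *the statement relates two binary variables given a set of binary counterfactuals, each with at most two variables in its subscript.*

**Corollary 3.4.** *For these diagrams, no computable function of $(\mathcal G,\sigma)$ bounds the domain sizes needed to refute a testable statement. No sound calculus with mechanically checkable derivations certifies all untestable statements.*

| Statement | Domains | Deciding testability |
|---|---|---|
| One world | Binary or unsized | d-separation (Meek, 1995) |
| Many worlds | All binary | Decidable, $\exists\forall\mathbb R$-hard |
| Many worlds | 27 unsized, the rest binary | Undecidable |

*Table 1. Testability in diagrams without confounding. The kernels determine whether a one-world statement holds, so it is testable exactly when the diagram does not imply it.*

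## 4. Conclusions

We showed that one counterfactual independence, on an enlarged diagram, can impose an arbitrary polynomial constraint of the form (2) (Theorem 2.3). Deciding whether data can refute it is $\exists\forall\mathbb R$-hard for binary variables (Theorem 3.1), and undecidable when binary and unsized variables are mixed (Theorem 3.3). In the mixed setting, no computable refinement of the AMWN can separate testable assumptions from untestable ones.

These are worst-case results. Our statements condition on many post-treatment counterfactuals, and they leave room for simple criteria for restricted statements. The construction also uses the knowledge that some variables are binary. We do not settle decidability when every variable is unsized, or the exact complexity of the binary case.

## A. Proofs

### A.1. Proof of Lemma 1.2

For fixed domains, the laws of the response functions range over a compact product of simplices. The statement is a finite set of polynomial equations in these laws, so the models satisfying it form a compact set. Its image under the continuous map to kernels is compact, and is exactly the set of kernels that do not refute $\sigma$.

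Positive kernels are dense, and they satisfy $\theta_V(v\mid\pi)=P(V=v\mid\mathbf{Pa}_V=\pi)$. ∎

### A.2. Proof of Lemma 2.1

By adding trivially true equations, assume that some literal occurs and that $r\ge2$ is a power of two.

**Gates.** Add binary roots $T,T'$, and $\log_2r$ binary roots whose joint value is an index $S\in\{1,\dots,r\}$. For each $(i,a,b)$ and each literal $V_{\mathbf t}=v$ of $E^i_{ab}$, take a circuit of fan-in at most two that computes
$$(S,T,T')\ne(i,a,b)\quad\text{or}\quad V=v .$$
Make each gate a fresh variable whose parents are its inputs.

Let $\mathbf D=(D_1,\dots,D_q)$ list first the output gates, each evaluated in the world $\mathbf t$ of its literal, and then all entries of all gates. Let $\mathbf d^\star$ assign $1$ to every output and the intended truth-table value to every entry.

Let $\Theta$ be the event that all entries have their intended values. On $\Theta\cap\{(S,T,T')=(i,a,b)\}$, all outputs equal $1$ exactly when $E^i_{ab}$ occurs. Define the matrix
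$$N_{i,\mathbf d}(b,a)=P(T'=b,\,T=a,\,S=i,\,\mathbf D=\mathbf d).$$
Independence of the response functions gives
$$N_{i,\mathbf d^\star}(b,a)=P(\Theta)\,P(S=i)\,P(T=a)\,P(T'=b)\,P(E^i_{ab}).\tag{3}$$

**Valves.** Write $D_j=(Z_j)_{\mathbf t_j}$, where $Z_j$ is a gate. Put $R_0=T$. For $j=1,\dots,q$, add a root $R_j$ and variables $L_j,K_j,K'_j$ with arrows
$$Z_j\to L_j,\qquad R_{j-1}\to K_j\leftarrow L_j\to K'_j\leftarrow R_j .$$
The world $\mathbf t_j$ intervenes on neither $R_{j-1}$ nor $R_j$. For $j=1$ this is because an output was listed first. The statement $\sigma$ is
$$T'\perp\!\!\!\perp R_q\ \Big|\ S,\ \mathbf D,\ \big\{(L_j)_{Z_j=1-d_j^\star},\ (K_j)_{\mathbf t_j},\ (K'_j)_{\mathbf t_j}\big\}_{j\le q}.$$

Fix a value $\mathbf c=(i,\mathbf d,(l_j,k_j,k'_j)_j)$ of the conditioning set. On $\mathbf D=\mathbf d$ we have $(L_j)_{\mathbf t_j}=f_{L_j}(d_j)$. The response functions added with the valves are independent of one another and of $(S,T,T',\mathbf D)$. Summing over $R_0,\dots,R_{q-1}$ therefore gives
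$$P(T'=b,R_q=u,\mathbf C_*=\mathbf c)=(N_{i,\mathbf d}\,\Lambda_1\cdots\Lambda_q)(b,u),\tag{4}$$
where
$$
\begin{aligned}
\Lambda_j(u,u')=P(R_j=u')\sum_{\lambda\in\{0,1\}}&P\big(f_{L_j}(1-d_j^\star)=l_j,\ f_{L_j}(d_j)=\lambda\big)\\
&\times P\big(f_{K_j}(u,\lambda)=k_j\big)\,P\big(f_{K'_j}(\lambda,u')=k'_j\big).
\end{aligned}
$$

**Part (a).** If $d_j\ne d_j^\star$ for some $j$, only $\lambda=l_j$ contributes to $\Lambda_j$, so $\Lambda_j$ has rank at most one. If $\mathbf d=\mathbf d^\star$, then $N_{i,\mathbf d}$ is singular by (1) and (3). In both cases the matrix (4) is singular, so $\sigma$ holds.

**Part (b).** Specify the new kernels as follows:

- the roots are fair;
- the gates compute their intended functions;
- $K_j$ and $K'_j$ compute the exclusive-or of their parents;
- $f_{L_j}(1-d_j^\star)=0$, and $f_{L_j}(d_j^\star)$ is fair.

Take $\mathbf d=\mathbf d^\star$ and $l_j=k_j=k'_j=0$. Each $\Lambda_j$ is then $1/4$ times the identity, so $\sigma$ makes $N_{i,\mathbf d^\star}$ singular. The first four factors on the right of (3) are positive, and the $i$th equation follows. ∎

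### A.3. Proof of Lemma 2.2

Add a binary root $J$. For each unknown, add three children $Y,Z^1,Z^2$ of $J$. Subscripts $0$ and $1$ below are interventions on $J$. For a *label* $c=(c_1,c_2)\in\{0,1\}^2$ and $a\in\{0,1\}$, define
$$\ell^c=\{Y_{c_1}=c_2\},\qquad m^c=\{Y_{1-c_1}=1\},\qquad G^c_a=\bigwedge_{h=1,2}\{Z^h_0=a,\ Z^h_1=a\oplus c_h\}.$$
Call $c$ *live* if $P(G^c_0)P(G^c_1)>0$.

Take an equation $\mu=\mu'$ of the monomial system and a choice of label for each unknown in it. Let $G_a$ be the conjunction of the corresponding cells $G^c_a$, and let $I$ be the conjunction of the corresponding literals $\ell^c$. Turn $\mu$ into a cell $[\mu]$ by replacing each factor $\tau$ with its $m^c$, each $1-\tau$ with its $\neg m^c$, and $P(E)$ with $E$. Put into $\Delta$ the equation with cells
$$E_{00}=E_{01}=G_0,\qquad E_{11}=G_1\wedge I\wedge[\mu],\qquad E_{10}=G_1\wedge I\wedge[\mu'].$$
By independence of the response functions, it reads
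$$P(G_0)\,P(G_1)\,\big(P(I\wedge[\mu])-P(I\wedge[\mu'])\big)=0.\tag{5}$$
Each original equation produces at most $4^4$ equations.

**Part (a).** Fix the new kernels and a solution of the monomial system. For each unknown, with value $\tau$, choose $c$ so that $p=P(\ell^c)$ is smallest. With $p'=P(m^c)$, we have $p\le\min(p',1-p')$. The four numbers
$$\tau p,\qquad(1-\tau)p,\qquad p'-\tau p,\qquad1-p'-(1-\tau)p$$
are therefore nonnegative. They define a coupling of $Y_0,Y_1$ with the required marginals and with $P(\ell^c\wedge m^c)=\tau P(\ell^c)$.

If $c_h=0$, couple $Z^h_0,Z^h_1$ monotonically, so that one of the outcomes $01,10$ has probability zero. If $c_h=1$, couple them antitonically, so that one of $00,11$ has probability zero. No label other than $c$ is then live.

Any instance of (5) that uses another label holds because $P(G_0)P(G_1)=0$. For the chosen labels, the last factor equals $P(I)(\mu-\mu')=0$.

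**Part (b).** Any coupling of two fair bits has $P(00)=P(11)$ and $P(01)=P(10)$. Hence every unknown has a live label. Choose one, and set $\tau=P(m^c\mid\ell^c)$. For these labels $P(G_0)P(G_1)P(I)>0$, so (5) gives $\mu=\mu'$. ∎

### A.4. Proofs of Theorem 2.3 and Corollary 2.4

We convert (2) into a monomial system. The equations
$$x=P(E_i),\qquad x=1,\qquad1-x=1,\qquad h=1-h,\qquad z=x,\qquad z=xy$$
provide the inputs, the constants $1$, $0$ and $h=1/2$, copies, and products. Copies ensure that no unknown is repeated within a monomial.

The average $z=(x+y)/2$ is provided by
$$x'=hx,\qquad u(1-x')=hy,\qquad1-z=(1-x')(1-u).$$
For $x,y\in[0,1]$ these equations have a unique solution. It lies in $[0,1]^3$ because $y/2\le1/2\le1-x'$.

Write $F=F^+-F^-$, where both parts have nonnegative coefficients. Represent each intermediate polynomial $g$ by an unknown equal to $2^{-N}g$, keeping track of $N$. Multiplication adds the exponents. For addition, equalize the exponents by multiplying by $h$, and then average. Build the coefficients from their binary expansions.

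This computes $2^{-N}F^+$ and $2^{-N}F^-$ for a common $N$, using polynomially many equations. Equate the two. A model solves the resulting system exactly when it satisfies (2).

Apply Lemma 2.2 and then Lemma 2.1, and let $\theta^\star$ consist of the kernels in their parts (b). By their parts (a), a model satisfying (2) extends, with any new kernels, to a model satisfying $\sigma$. This proves (a). By their parts (b), a model in $\mathfrak M(\theta_0,\theta^\star)$ that satisfies $\sigma$ restricts to a model in $\mathfrak M(\theta_0)$ satisfying (2). This proves (b).

The only new subscripts assign $J$, the parents of a gate, or the parent of some $L_j$. Each involves at most two variables. ∎

For the corollary, let $\|g\|$ be the sum of the absolute values of the coefficients of $g$. On the unit cube,
$$g\ge0\iff\exists\,\tau\in[0,1]:\ g-\|g\|\,\tau=0.\tag{6}$$
Use a fresh unknown for each inequality. Express "or" by a product and "and" by a sum of squares. Then apply the theorem to $n$ isolated binary variables, with $E_i=\{X_i=1\}$. ∎

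### A.5. Proof of Theorem 3.1

For fixed domains, Definition 1.1 is a first-order sentence about finitely many real probabilities. It is decidable by Tarski's theorem.

Schaefer & Štefankovič (2024) show that deciding
$$\forall x\in[0,1]^n\ \exists\,\tau\in[0,1]^k:\ F(x,\tau)=0$$
for an integer polynomial $F$ of bounded degree is complete for $\forall\exists\mathbb R$, the class of complements of problems in $\exists\forall\mathbb R$.

Apply Theorem 2.3 to $n$ isolated binary variables with $E_i=\{X_i=1\}$. Their kernels are arbitrary points $x\in[0,1]^n$. The resulting statement is thus testable exactly when the displayed sentence is false. ∎

### A.6. Proof of Lemma 3.2

Let $g(a,b)$ be one of the three functions, and let $\alpha,\beta$ be the laws of its arguments. Write $d(a)$ and $d'(b)$ for its row and column means. Set
$$\tilde g(a,b)=g(a,b)\,\min\{1,\rho/d(a)\}\,\min\{1,\rho/d'(b)\},$$
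with $\rho/0=\infty$. All row and column means of $\tilde g$ are at most $\rho$, and
$$\mathbb E|g-\tilde g|\le\mathbb E(d-\rho)_++\mathbb E(d'-\rho)_+\le2\delta .$$
It follows that $\mathbb E[\tilde g_1\tilde g_2\tilde g_3]\ge\rho^2-7\delta$.

Associate with $g$ the matrix $\Gamma(a,b)=\sqrt{\alpha(a)\beta(b)}\,\tilde g(a,b)/\rho$. For any functions $\phi(a)$ and $\psi(b)$, Cauchy–Schwarz gives
$$|\mathbb E[\tilde g\phi\psi]|^2\le\mathbb E[\tilde g\phi^2]\,\mathbb E[\tilde g\psi^2]\le\rho^2\,\mathbb E\phi^2\,\mathbb E\psi^2 .$$
So the singular values $s_i$ of $\Gamma$ lie in $[0,1]$. They also satisfy $\sum s_i^2=\mathbb E\tilde g^2/\rho^2\le1/\rho$.

Put $\eta=7\delta/\rho^3$. Then
$$\operatorname{tr}(\Gamma_1\Gamma_2\Gamma_3)=\mathbb E[\tilde g_1\tilde g_2\tilde g_3]/\rho^3\ge1/\rho-\eta .$$
By Hölder's inequality for Schatten norms, this trace is at most the product of the three Schatten 3-norms. Hence one of the matrices has $\sum s_i^3\ge1/\rho-\eta$. For that matrix,
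$$1/\rho-\eta\le\sum s_i^2\le1/\rho,\qquad\sum s_i^2(1-s_i)\le\eta .$$

For every $s\in[0,1]$ we have $|s^2-\mathbf 1[s>1/2]|\le6s^2(1-s)$. If $s\le1/2$, this follows from $1-s\ge1/2$. If $s>1/2$, it follows from $1+s\le6s^2$.

Let $n$ count the singular values above $1/2$. Then $|\sum s_i^2-n|\le6\eta$, and so $|1/\rho-n|\le7\eta$. ∎

### A.7. Proofs of Theorem 3.3 and Corollary 3.4

Testable statements are recursively enumerable: enumerate the domain sizes and apply Tarski's procedure to each choice.

For hardness, we use Matiyasevich's nine-unknowns theorem (Jones, 1982). It states that every recursively enumerable set has a Diophantine representation with nine unknowns in the natural numbers. After shifting the unknowns, the following problem is therefore complete for the recursively enumerable sets: given an integer polynomial $Q$, does $Q(n_1,\dots,n_9)=0$ have a solution in positive integers? Put $e=\max(1,\deg Q)$ and $\kappa=\max(1,\|Q\|)$.

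**The diagram.** Let $\mathcal G_0$ have a binary root $X$. For $i\le9$ and $j\le3$, add:

- an unsized variable $H_{ij}$ with parent $X$;
- a binary variable $V_{ij}$ whose parents are the two $H_{il}$ with $l\ne j$;
- binary variables $W_{ij}$ and $W'_{ij}$, each with parent $H_{ij}$.

Below, every $V$ is evaluated under $do(X=0)$, and every $W$ and $W'$ under $do(X=1)$.

**The constraint.** Define
$$\rho_i=P(V_{i1}=1),\qquad\rho=\prod_i\rho_i,\qquad\delta=\frac{\rho^{e+2}}{50\,\kappa\,e\,2^e}.$$
Let $\tilde Q=\rho^e\,Q(1/\rho_1,\dots,1/\rho_9)$, viewed as a polynomial in the $\rho_i$. Let $\Psi$ be the conjunction, over all $i$, $j$ and $l\ne j$, of
$$|\tilde Q|<\rho^e/2,\tag{7}$$
$$|P(V_{ij}=1)-\rho_i|<\delta/2,\qquad P(V_{i1}=V_{i2}=V_{i3}=1)>\rho_i^2-\delta,\tag{8}$$
$$\operatorname{Cov}(W_{ij},W'_{ij})>1/5,\qquad\operatorname{Cov}(V_{il},W_{ij})<\delta/20.\tag{9}$$

The negation of $\Psi$ is a finite disjunction of non-strict polynomial inequalities in probabilities of cells. Clearing denominators, applying (6) and multiplying puts it in the form (2). Theorem 2.3 then gives $(\mathcal G,\sigma)$, with all the stated restrictions, such that
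$$\sigma\text{ is testable}\iff\text{for some domains and }\theta_0,\text{ every model in }\mathfrak M(\theta_0)\text{ satisfies }\Psi.\tag{10}$$
It remains to show that the right side holds exactly when $Q$ has a positive integer zero.

**From a zero to kernels.** Let $Q(n_1,\dots,n_9)=0$. Make $H_{ij}$ uniform on $\{0,\dots,n_i-1\}$ under $X=0$, and uniform on $\{0,1\}$ under $X=1$. Let $V_{ij}$ indicate equality of its parents, and let $W_{ij}=W'_{ij}=\mathbf 1[H_{ij}=1]$.

Then $\rho_i=1/n_i$, so (7) and (8) hold as in Example 2. Also $\operatorname{Cov}(W_{ij},W'_{ij})=1/4$.

Given the entire response function of $H_{ij}$, the variable $V_{il}$ equals $1$ with probability $1/n_i$, because its other parent is independent and uniform. Thus $\operatorname{Cov}(V_{il},W_{ij})=0$ under every coupling. Every model with these kernels satisfies $\Psi$.

**From kernels to a zero.** Suppose every model in $\mathfrak M(\theta_0)$ satisfies $\Psi$. The numbers $\rho_i$ and $\delta$ depend only on $\theta_0$, and (7) makes them positive.

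Fix $i$, $j$ and $l\ne j$. Let $\nu_0,\nu_1$ be the laws of $H_{ij}$ under $X=0$ and $X=1$. Let $d(h)$ be the probability that $V_{il}=1$ when $H_{ij}=h$, averaged over its other parent under $X=0$. Let $w(h')$ and $w'(h')$ be the probabilities that $W_{ij}=1$ and $W'_{ij}=1$ when $H_{ij}=h'$. Define
$$s(h)=\mathbf 1[d(h)>\mathbb E_{\nu_0}d]-\nu_0(d>\mathbb E_{\nu_0}d),\qquad s'(h')=w'(h')-\mathbb E_{\nu_1}w'.$$
These functions have mean zero and absolute value at most one. Therefore
$$\nu_0(h)\,\nu_1(h')\,\big(1+s(h)s'(h')\big)$$
is a coupling of the two entries of $H_{ij}$. In a model of $\mathfrak M(\theta_0)$ that uses it,
$$\operatorname{Cov}(V_{il},W_{ij})=\mathbb E_{\nu_0}[sd]\;\mathbb E_{\nu_1}[s'w]=\tfrac12\,\mathbb E_{\nu_0}\big|d-\mathbb E_{\nu_0}d\big|\cdot\operatorname{Cov}(W_{ij},W'_{ij}).$$
This model satisfies (9), so $\mathbb E_{\nu_0}|d-\mathbb E_{\nu_0}d|<\delta/2$. Together with (8), this gives $\mathbb E_{\nu_0}|d-\rho_i|<\delta$. The last inequality concerns only the kernels, so it holds for all $i,j,l$ at once.

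Apply Lemma 3.2 to the kernels of $V_{i1},V_{i2},V_{i3}$, with their parents distributed as under $X=0$. It gives integers $n_i$ with
$$|1/\rho_i-n_i|\le\frac{49\delta}{\rho^3}=\frac{49\,\rho^{e-1}}{50\,\kappa\,e\,2^e}=:\varepsilon<\frac12 .$$
In particular, $n_i\ge1$, and both $n_i$ and $1/\rho_i$ lie in $[0,2/\rho]$.

On the cube $[0,2/\rho]^9$ we have $\sum_i|\partial_iQ|\le\kappa e(2/\rho)^{e-1}$. By (7) and the mean value theorem,
$$|Q(n_1,\dots,n_9)|<\frac12+\kappa e(2/\rho)^{e-1}\varepsilon=\frac12+\frac{49}{100}<1 .$$
This value is an integer, so it is zero. With (10), the reduction is complete. ∎

For the corollary, a computable bound on domain sizes would reduce testability to finitely many applications of Tarski's procedure. A sound and complete calculus would make the untestable statements recursively enumerable, as the testable ones already are. Either would make testability decidable. ∎

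## References

Andrews, R. M. and Didelez, V. Insights into the cross-world independence assumption of causal mediation analysis. *Epidemiology*, 32, 2021.

Balke, A. and Pearl, J. Counterfactual probabilities: Computational methods, bounds and applications. *UAI*, 1994.

Beckers, S. Causal counterfactuals reconsidered. arXiv:2512.12804, 2025.

Braun, M., Daoud, A., and Peña, J. M. Symmetries of counterfactuals: Identification and testability of counterfactual maps from covariate heterogeneity. arXiv:2611.22948, 2026.

Cooper, G. F. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42, 1990.

Correa, J. D. and Bareinboim, E. Counterfactual graphical models: Constraints and inference. *ICML*, PMLR 267, 2025.

Dawid, A. P. Causal inference without counterfactuals. *Journal of the American Statistical Association*, 95, 2000.

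Hatami, H. and Norin, S. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the American Mathematical Society*, 24, 2011.

Jones, J. P. Universal Diophantine equation. *Journal of Symbolic Logic*, 47, 1982.

Kühne, L. and Yashfe, G. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

Li, C. T. The undecidability of network coding with some fixed-size messages and edges. arXiv:2109.08991, 2021.

Li, C. T. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory*, 69, 2023.

Meek, C. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

Mnëv, N. E. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Mathematics*, 1346, 1988.

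Mossé, M., Ibeling, D., and Icard, T. Is causal reasoning harder than probabilistic reasoning? *Review of Symbolic Logic*, 17, 2024.

Pearl, J. Direct and indirect effects. *UAI*, 2001.

Robins, J. M. and Richardson, T. S. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press, 2010.

Rosset, D., Gisin, N., and Wolfe, E. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 18, 2018.

Schaefer, M. and Štefankovič, D. Beyond the existential theory of the reals. *Theory of Computing Systems*, 68, 2024.

Shpitser, I. and Pearl, J. What counterfactuals can be tested. *UAI*, 2007.
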